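# Learning causal structure in kinetic systems: How many experiments it takes

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariance across experiments can reveal the direct causes of a species in a reaction network, provided that the experiments differ enough. We determine how many experiments this takes. Suppose that the rate law of the target has at most $p$ mass-action terms, and that each of $d$ species is measured $N$ times in total, with noise. The number of experiments that is necessary and sufficient to certify the causal parents in every network is of order
$$\mu=\frac p\kappa\Big(1+\frac{\log d}{\log N}\Big),\qquad \kappa=\min\Big\{\sqrt p,\ \frac{\log N}{\log\log N}\Big\}.$$
This holds for $d\ge(4p)^3$ and $N\ge(p\log d)^C$ whenever $\mu\ge p^{1/2+\eta}$, for any fixed $\eta>0$. No identifiability or conditioning assumption is needed. The bound is attained by perturbing initial values, inflows and decay rates at random, and the rest of the network may be unknown, nonlinear, cyclic and partly hidden. In particular, for large $d$ and a budget polynomial in $d$, the optimal number of time courses is $p^{1/2+o(1)}$, whereas at least $p$ static experiments are needed. Two experiments already identify the law, with a budget of $d^{O(p^3)}$.

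## Introduction

Rate laws are increasingly learned from time courses (Brunton et al., 2016). An assay can follow hundreds of species at once, but each new experimental condition is costly. Pfister, Bauer and Peters (2019) proposed a causal approach to this situation, CausalKinetiX. They model only the equation of one target species and search for sparse laws that are invariant across experiments. Their application has 411 metabolites and five experiments. Their guarantee for the causal parents keeps the system and the experiments fixed, and its condition (C3) assumes that the invariant model is unique. This leaves open how many experiments are needed before invariance singles out the parents, and how far additional measurements can replace them.

Existing theory answers parts of this question. Without noise, finitely many generic experiments identify whatever is identifiable at all (Sontag, 2002; Ovchinnikov et al., 2022). There are also criteria and a zero-one law for identification from one trajectory (Shumaylov et al., 2025; Boullé et al., 2026). Pan and Bölcskei (2026) bound differences between equations by distances between their solution sets. For noisy kinetic data, the error bounds of Reyes-Velazquez et al. (2026) involve the smallest singular value of the matrix of candidate terms, which is often extremely small (Feng et al., 2026). Guarantees for randomly driven systems (Tu et al., 2024; Musavi et al., 2026) use fresh excitation at every time step, which deterministic kinetics lack. The closest result is that of Schaeffer et al. (2018), who show that $O(p\log d)$ random initial states suffice for $\ell_1$ recovery of any sparse quadratic law. Their guarantee uses one state per trajectory, and so does not measure what the rest of a time course contributes.

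Here, we prove matching upper and lower bounds on the number of experiments. The main step is a lower bound on the restricted singular values of the mass-action terms along a few trajectories. It holds whatever the other reactions in the network are.

## Results

**Certifying causal parents.** We observe species $X=(X^1,\dots,X^d)$, with target $Y=X^1$. In every experiment the target obeys
$$\dot Y_t=g^*(X_t),\tag{1}$$
where $g^*$ has at most $p$ linear or quadratic terms. As in invariant causal prediction (Peters et al., 2016), we ask for a procedure that controls the probability of reporting a false parent, however uninformative the experiments are. We then ask when such a procedure can report all parents.

**The optimal number of experiments.** In the range given in the abstract, the answer is $\mu$, up to constant factors (Corollary 3). For the upper bound, each experiment perturbs the initial values, inflows and decay rates by independent random amounts, which need not be known. About $\log N$ time points are enough. The lower bound holds for every choice of these settings made in advance, even if the covariate trajectories are known exactly.

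If the law is evaluated at only one state per experiment, at least order $\kappa\mu$ experiments are needed. A time course is therefore worth about $\kappa$ static experiments. Two effects limit its value. A smooth trajectory has few coefficients above the noise level, and among many species some have nearly equal decay rates in all experiments. The second effect produces the square root in $\kappa$.

**Experiments versus repetitions.** Fix $p$ and a number $m\ge Cp^{1/2+\eta}$ of experiments, and let $d$ grow. Theorems 1 and 2 show that the smallest sufficient budget is
$$N=d^{\,\Theta(\sqrt p/m)}.$$
Additional experiments thus reduce the exponent of the sample size. Static experiments require an exponent of order at least $p/m$, and fail for every budget if $m<p$.

**Two experiments identify the law.** In every network, two perturbed experiments almost surely make the invariant law unique (Theorem 4). Condition (C3) therefore holds generically. One experiment is not always enough: if $Y$ stays at a constant value $y$, then both $0$ and $X^a(Y-y)/2$ satisfy [1]. With two experiments, the required budget lies between $d^{cp}$ and $d^{Cp^3}$.

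**Why the rest of the network does not matter.** The time derivatives of a candidate law at $t=0$ are polynomials in the decay rates. After a change of parameters, their terms of highest degree are weighted power sums. Feedback, nonlinearities and hidden species affect only the weights and the terms of lower degree. We prove a probability bound for such polynomials that is uniform in all terms of lower degree (SI B).

## Discussion

Heterogeneity plays two different roles in learning kinetic systems. Very little of it is needed for the causal law to be the only invariant one. Considerably more is needed before this uniqueness is visible at a given noise level, and $\mu$ measures how much.

Several questions remain open. We have not determined the optimal budget for $2\le m<p^{1/2+\eta}$. Our procedure searches over all sparse laws and our constants are not optimized, so the results describe what the data contain and do not give a fast algorithm. The lower bounds do not cover experiments chosen adaptively. Finally, hidden species may not enter [1] itself, and every observed covariate is perturbed. Some condition of the last kind is unavoidable in a result for all networks, since two unperturbed covariates may be exact copies of each other.

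## Methods

### Data format

There are $m$ experiments, each repeated $R$ times. All $d$ species are measured at the times $\ell/L$, $\ell=1,\dots,L$. The measurement errors are centered and sub-Gaussian with parameter one. They are independent of each other and of the trajectories. A *budget* $N$ allows at most $N$ measurements of each species.

### Mass-action kinetic models

A *law* is a polynomial of degree at most two without constant term that has at most $p$ terms, and whose coefficients have absolute values summing to at most one. We write $\mathrm{PA}(g)$ for the set of variables in $g$ and $\|g\|$ for the Euclidean norm of its coefficients. The species $X^2,\dots,X^d$ are the *covariates*.

Fix $B\ge4$. A function on $[0,1]$ is *regular* if it extends holomorphically, with modulus at most $B$, to the complex $1/B$-neighborhood of $[0,1]$. Mass-action trajectories are regular if the concentrations and the sum of the rate constants in each equation are bounded. This follows from Cauchy's existence theorem in the maximum norm, and $B$ does not depend on the size of the network.

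### Perturbed experiments

Let $H$ be any finite collection of hidden species. In experiment $e$, the target follows [1] and
$$\dot X^a=F^{a,e}(X,H)+b_a^e-\lambda_a^eX^a\quad(a=2,\dots,d),\qquad \dot H=G^e(X,H).\tag{2}$$
The smooth functions $F^{a,e}$ and $G^e$ and the initial values $H_0^e$ are deterministic and otherwise arbitrary. They may include further interventions. The *settings* $X_0^e$, $b^e$ and $\lambda^e$ have entries in $[0,1]$. Drawing them at random is a form of smoothed analysis (Spielman and Teng, 2004).

### Procedure

Fix a level $\alpha\in(0,0.1]$.

- **(P1) Average.** Average over the repetitions, and set $\varepsilon_0=\sqrt{2\log(2mLd/\alpha)/R}$.
- **(P2) Accept invariant laws.** Accept a law $g$ if, in every experiment, there are regular curves $\hat x^1,\dots,\hat x^d$ that pass within $\varepsilon_0$ of all averages and satisfy $\frac{d}{dt}\hat x^1=g(\hat x)$.
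- **(P3) Intersect.** Output the set $\hat S$ of variables that occur in every accepted law. If no law is accepted, output $\emptyset$.

---

# Supplementary Information

Part A states the results. Part B proves the separation bound on which Theorem 1 rests. Parts C and D prove the upper and lower bounds.

## A. Assumptions and results

Throughout, $p\ge2$, $d\ge3$ and $\eta\in(0,1/4]$. Positive constants $c$ and $C$ depend only on $B$, $\alpha$ and $\eta$, and may change from line to line. The quantities $\mu$ and $\kappa$ are those of the abstract.

**Assumption 1 (invariance).** There is a law $g^*$ that satisfies [1] in all experiments, and all observed trajectories are regular.

**Assumption 2 (perturbation).** The system is of the form [2]. All entries of the settings are independent, within and across experiments, and have densities bounded by $B$. Assumption 1 holds almost surely, with a fixed $g^*$.

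A procedure is *valid* if $\mathbb P(\hat S\subseteq\mathrm{PA}(g^*))\ge1-\alpha$ for every law $g^*$ and all fixed trajectories that satisfy Assumption 1 with it.

**Theorem 1 (sufficiency).** *The procedure (P1)–(P3) is valid. Let Assumption 2 hold, let $N\ge(p\log d)^C$, and take $L=\lceil\log N\rceil$ and $R=\lfloor N/(mL)\rfloor$. If*
$$C\max\{\mu,\,p^{1/2+\eta}\}\le m\le\sqrt N,$$
*then, with probability at least $1-2\alpha$, the law $g^*$ is accepted and every accepted law satisfies $\|g-g^*\|\le N^{-c}$. On this event $\hat S=\mathrm{PA}(g^*)$, provided that the nonzero coefficients of $g^*$ exceed $N^{-c}$ in modulus.*

**Theorem 2 (necessity).** *Let $d\ge(4p)^3$ and $N\ge8p$, and let the noise be standard Gaussian. Suppose that regular covariate trajectories, initial values $Y_0^e\in[0,1]$ and a measurement schedule with budget $N$ are drawn from a distribution that does not depend on the law. They may be revealed to the procedure. Suppose that, for every covariate $a$, a valid procedure reports $a$ with probability at least $1/2$ when $g^*=X^a/(4p)$. Then*
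$$m\log N\ge cp\Big(1+\frac{\log d}{\log N}\Big).$$
*If the covariates follow [2] with $F=0$, then, whatever the settings,*
$$m\cdot\min\Big\{\frac{\log N}{\log\log N},\ 1+\frac{m\log N}{\log d}\Big\}\ge cp\Big(1+\frac{\log d}{\log N}\Big).\tag{3}$$

For standard Gaussian noise, let $m^*(p,d,N)$ be the smallest $m$ for which some distribution of the settings, some schedule with budget $N$ and some valid procedure have the following property. For every system [1]–[2] with almost surely regular trajectories, in which the nonzero coefficients of $g^*$ have modulus at least $1/(4p)$, the output equals $\mathrm{PA}(g^*)$ with probability at least $1/2$.

**Corollary 3 (optimal number of experiments).** *If $d\ge(4p)^3$, $N\ge(p\log d)^C$ and $\mu\ge p^{1/2+\eta}$, then*
$$c\mu\le m^*(p,d,N)\le C\mu.$$
*Without the last condition, $c\sqrt p\,\log d/\log N\le m^*\le C\max\{\mu,p^{1/2+\eta}\}$.*

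**Theorem 4 (two experiments).** *Let Assumption 2 hold with $m=2$. Almost surely, $g^*$ is the only polynomial of degree at most two without constant term that satisfies [1] in both experiments. If $N\ge d^{Cp^3}$ and $L,R$ are as in Theorem 1, then the conclusion of Theorem 1 holds.*

## B. Separation result and proof

Assumption 2 is in force throughout this part.

### B.1 Separation of sparse polynomials

For a polynomial $g$ and an experiment $e$, let $g^{[l]}$ be the $l$-th derivative of $t\mapsto g(X^e_t)$ at zero. Define
$$\|g\|_e^2=\sum_{l\ge0}\Big(\frac{g^{[l]}}{l!\,(2B)^l}\Big)^2,\qquad \|g\|_E=\max_{e\in E}\|g\|_e .$$
By Parseval's identity, $\|g\|_e^2$ is the mean of $|g(X_t^e)|^2$ over the circle $|t|=1/(2B)$. If $g$ has degree at most two and at most $s$ terms, then
$$|g(X_0^e)|\le\|g\|_e\le B^2\sqrt s\,\|g\|.\tag{4}$$

**Proposition 5 (separation).** *There is a constant $C_0$ with the following property. Let $s\ge2$ and $1\le\bar k\le\sqrt s$ be integers, and suppose that*
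$$m\ge\max\Big\{\frac{C_0s}{\bar k},\,s^{1/2+\eta}\Big\},\qquad K\ge\bar k\log(3\bar k)+\log(sm)+\frac{s\log d}{\bar km}.\tag{5}$$
*With probability at least $1-\alpha$, every polynomial $g$ of degree at most two, without constant term and with at most $s$ terms, satisfies $\max_e\|g\|_e\ge e^{-CK}\|g\|$.*

### B.2 Intermediate results

We use the inequality of Brudnyi and Ganzburg (1973): a nonzero real polynomial $W$ of degree at most $\Delta$ in $n$ variables satisfies
$$\operatorname{vol}\{x\in[0,1]^n:|W(x)|\le\tau\sup\nolimits_{[0,1]^n}|W|\}\le4n\,\tau^{1/\Delta}.\tag{6}$$
The exponent $1/\Delta$ is too weak for our main step. The next lemma improves on it when many polynomials are small at once. Its proof adapts the comparison of determinants with monic polynomials due to Zakharyuta (1975). The dependence of such determinants on leading forms alone also underlies the work of DeMarco and Rumely (2007).

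*Leading terms* refer to the graded order, which compares total degrees and breaks ties lexicographically, starting with $\lambda_1$.

**Lemma 6.** *Let $n\ge8k$ and $0<\omega\le1$, and let $A\subseteq[0,1]^n$ be measurable. Suppose that for every set $I$ of $k$ indices there is a real polynomial $W_I$ with $|W_I|\le\omega$ on $A$, whose leading term has coefficient one and divides $\prod_{i\in I}\lambda_i^k$. Then*
$$\operatorname{vol}(A)\le\big(3\,\omega^{1/(4k^2)}\big)^n .$$

**Proof.** Assume $\operatorname{vol}(A)>0$ and let $\lambda$ be uniform on $A$. Let $\mathcal V_M$ be the volume of the parallelepiped spanned in $L^2$ by the monomials $\lambda^\gamma$ of degree $|\gamma|\le M$. For any ordering, $\mathcal V_M$ is the product of the distances of each monomial from the span of its predecessors. Put $\Sigma_M=\sum_{|\gamma|\le M}|\gamma|$. We bound $\mathcal V_M$ using two orderings.

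Let $\Delta_i$ be the expected Kullback–Leibler divergence of the law of $\lambda_i$, given $\lambda_1,\dots,\lambda_{i-1}$, from the uniform law on $[0,1]$. By the chain rule, $\sum_i\Delta_i=\log(1/\operatorname{vol}A)$. For every complex $z$ we have $\int_0^1|x-z|^{-1/2}dx\le\sqrt8$. Gibbs' variational inequality therefore gives
$$\mathbb E\log|\lambda_i-z|\ge-2\Delta_i-\log8,$$
also when $z$ depends on $\lambda_1,\dots,\lambda_{i-1}$.

Use first the pure lexicographic order in which $\lambda_n$ is most significant. Let $P$ be $\lambda^\gamma$ plus a combination of earlier monomials. Factor $P$ in $\lambda_n$, then factor its leading coefficient in $\lambda_{n-1}$, and so on. With Jensen's inequality this yields
$$\log\|P\|_{L^2}\ge\mathbb E\log|P|\ge-\sum_i\gamma_i(2\Delta_i+\log8).$$
Summing over $\gamma$ and using symmetry,
$$\log\mathcal V_M\ge-\Sigma_M\Big(\frac2n\log\frac1{\operatorname{vol}A}+\log8\Big).\tag{7}$$

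Now use the graded order. After multiplying $W_I$ by a monomial, we may assume that its leading term is $\prod_{i\in I}\lambda_i^k$. Given $\gamma$, repeatedly choose $k$ coordinates that are at least $k$ and subtract $k$ from each. Suppose that this stops after $\nu(\gamma)$ steps. The product of the corresponding $W_I$ and the remaining monomial has leading term $\lambda^\gamma$, and it is bounded by $\omega^{\nu(\gamma)}$ on $A$. Fewer than $k$ coordinates of the remainder are at least $k$, so
$$k^2\nu(\gamma)\ge|\gamma|-nk-\sqrt k\,\|\gamma\|_2 .$$

As $M\to\infty$, the points $\gamma/M$ equidistribute in the simplex $\{x\ge0:\sum x_i\le1\}$. There, $\mathbb E\sum x_i=n/(n+1)$ and $\mathbb E\|x\|_2\le\sqrt{2n}/(n+1)$. Since $n\ge8k$, we obtain
$$\log\mathcal V_M\le-\Big(\frac12-o(1)\Big)\frac{\Sigma_M}{k^2}\log\frac1\omega .$$
Comparing with [7] and letting $M\to\infty$ proves the lemma. ∎

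**Lemma 7.** *Let $n=8k^2$ and $|w_1|,\dots,|w_n|\ge1$. For $l=1,\dots,k$, let $f_l$ equal $\sum_iw_i\lambda_i^l$ plus an arbitrary real polynomial of degree less than $l$. Then, for $0<\varepsilon\le1$,*
$$\operatorname{vol}\{\lambda\in[0,1]^n:\max_l|f_l(\lambda)|\le\varepsilon\}\le C^{k^2}\varepsilon^{k/2}.$$

**Proof.** Call this set $A$. For a set $I$ of $k$ indices, let $W_I$ be the Jacobian determinant of $f=(f_1,\dots,f_k)$ with respect to $\lambda_I$, divided by $\pm k!\prod_{i\in I}w_i$. Its part of highest degree is a Vandermonde determinant. With the right sign, its leading term is therefore as required in Lemma 6.

Fix the other coordinates. By Bézout's theorem, each point has at most $k!$ nonsingular preimages under $\lambda_I\mapsto f(\lambda)$. The area formula and Fubini's theorem give $\int_A|W_I|\le(2\varepsilon)^k$. Hence the part of $A$ on which some $|W_I|$ exceeds $\varepsilon^{k/2}$ has volume at most $(2n)^k\varepsilon^{k/2}$. By Lemma 6, the rest has volume at most $(3\varepsilon^{1/(8k)})^n=3^n\varepsilon^k$. ∎

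The next two lemmas concern one experiment, conditionally on its initial values. Put $\tilde b_a=b_a-\lambda_aX_0^a$, so that $\dot X_0^a=F^a(X_0,H_0)+\tilde b_a$.

**Lemma 8.** *Let $I$ be a set of covariates. Fix $\tilde b_a$ for $a\in I$ and $(b_a,\lambda_a)$ for $a\notin I$. For every polynomial $g$ and every $l\ge1$, $g^{[l+1]}$ is a polynomial in $\lambda_I$, and*
$$g^{[l+1]}=(-1)^l\sum_{a\in I}\partial_ag(X_0)\,\dot X_0^a\,\lambda_a^l+(\text{terms of degree}<l).$$

**Proof.** The full state $Z=(X,H)$ satisfies
$$\dot Z^a=\Phi^a(Z)-1_{a\in I}\,\lambda_a(Z^a-Z_0^a),$$
where $\Phi$ does not depend on $\lambda_I$. Thus $\dot Z_0$ does not depend on $\lambda_I$.

Suppose that, for $1\le j\le l$, the derivative $Z^{[j]}$ at zero has degree at most $j-1$. For smooth $\psi$, the $l$-th derivative of $\psi(Z_t)$ at zero is $\nabla\psi(Z_0)\cdot Z^{[l]}$ plus a combination of products of two or more derivatives whose orders sum to $l$. These products have degree at most $l-2$.

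Taking $\psi=\Phi^a$ shows that $Z^{a,[l+1]}=-1_{a\in I}\lambda_aZ^{a,[l]}$ up to terms of degree at most $l-1$. By induction, $Z^{a,[l+1]}$ has degree at most $l$, and its part of degree $l$ is $1_{a\in I}(-\lambda_a)^l\dot Z_0^a$. Taking $\psi=g$ completes the proof. ∎

**Lemma 9.** *Let $k$, $J$ and $\chi$ be positive integers.*

*(a) Suppose that $|\partial_ag(X_0)|\ge w>0$ for $16k^2$ covariates $a$. If $\xi\le(2k)^{-Ck}$, then $\mathbb P(\|g\|_e\le w\xi^5)\le\xi^k$.*

*(b) Let $\xi\le(2J)^{-CJ}/s$ and $r=32J\chi$. Let $g_1,\dots,g_r$ have norm one and lie in the span of $s$ monomials of degree at most two. Let $a_1,\dots,a_r$ be covariates such that $|\partial_{a_i}g_i(X_0)|\ge\xi$ and $g_i$ does not involve $a_1,\dots,a_{i-1}$. With probability at least $1-\xi^\chi$, the span of the $g_i$ contains a subspace of dimension $J$ on which $\|g\|_e\ge\xi^8\|g\|$.*

**Proof.** In both parts we are given $2n$ distinct covariates, with $n=8k^2$ or $n=16J\chi$. The $\tilde b_a$ are independent and have densities at most $B$. Hence, except with probability $(8B\xi)^n$, there is a set $I$ of $n$ of these covariates on which $|\dot X_0^a|\ge\xi$.

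There are at most $4^n$ choices of $I$, and each pair $(\tilde b_a,\lambda_a)$ has density at most $B^2$ on $[-1,1]\times[0,1]$. The bad event therefore has probability at most
$$(8B\xi)^n+(8B^2)^n\sup\operatorname{vol}(A),\tag{8}$$
where $A$ is its section in $\lambda_I$, with the other parameters fixed as in Lemma 8 and $|\dot X_0^a|\ge\xi$ on $I$.

(a) On $A$ we have $|g^{[l+1]}|\le(k+1)!(2B)^{k+1}w\xi^5\le w\xi^4$ for $l\le k$. The weights in Lemma 8 have modulus at least $w\xi$. Lemma 7 with $\varepsilon=\xi^3$ gives $\operatorname{vol}(A)\le C^{k^2}\xi^{3k/2}$, so [8] is at most $\xi^k$.

(b) Consider the linear map $g\mapsto(g^{[2]},\dots,g^{[2J+1]})$ on the span of the $g_i$. Its value has Euclidean norm at most $(2J+1)!(2B)^{2J+1}\|g\|_e$. By [4], its operator norm is at most $1/\xi$. On the bad event, its $J$-th singular value is at most $\xi^7$. So for any $2J$ indices $i$ with $a_i\in I$, the determinant of $(g_i^{[l+1]})_{i,\,1\le l\le2J}$ is bounded by $\xi^{6J}$ on $A$.

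Order the rates as $\lambda_{a_1},\lambda_{a_2},\dots$. By Lemma 8 and the assumption on $g_i$, the leading term of $g_i^{[l+1]}$ is a multiple of $\lambda_{a_i}^l$, with a coefficient of modulus at least $\xi^2$. Different permutations in the determinant thus have different leading monomials. It follows that the leading monomial of the determinant divides $\prod_i\lambda_{a_i}^{2J}$, and that its coefficient has modulus at least $\xi^{4J}$.

Lemma 6 with $k=2J$ and $\omega=\xi^{2J}$ gives $\operatorname{vol}(A)\le3^n\xi^{2\chi}$. So [8] is at most $\xi^\chi$. ∎

The last lemma uses only the initial values. From now on $\zeta=\eta^2/200$.

**Lemma 10.** *Let $\tau_D=\exp\{-C(\log s+D\log d/m)\}$. With probability at least $1-\alpha/2$, the following holds for all $D\le\min\{s,\zeta m/8\}$. Every polynomial $f$ of degree at most two with at most $D$ terms satisfies $|f(X_0^e)|\ge\tau_D\|f\|$ in all but at most $\zeta m$ experiments.*

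**Proof.** Scale $f$ so that its largest coefficient has modulus one. Take the largest $j$ for which some monomial of degree $j$ has a coefficient of modulus at least $(2D)^{-j}$. Fix all variables outside this monomial at values in $[0,1]$. Only terms of higher degree can alter its coefficient, and they do so by at most $(2D)^{-j}/2$. Applying [6] in at most two variables gives
$$\mathbb P\big(|f(X_0^e)|\le2\tau\|f\|\big)\le CD^2\sqrt\tau .$$

There are at most $(d+1)^{2D}$ supports. The unit sphere of each has a $\tau/\sqrt D$-net with at most $(3\sqrt D/\tau)^D$ points. For a given $D$, the failure probability is therefore at most
$$(d+1)^{2D}(3\sqrt D/\tau)^D\,2^m(CD^2\sqrt\tau)^{\zeta m}\le(d+1)^{2D}(Cs^3\tau^{3/8})^{\zeta m}.$$
For $\tau=\tau_D$ this is at most $\alpha/(2s)$. ∎

### B.3 Proof of Proposition 5

We use induction on the number of covariates in $g$. The distinction between concentrated and spread vectors follows Rudelson and Vershynin (2008).

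If $s$ is below a constant depending on $\eta$, then Lemma 10 applies with $D=s$ once $C_0$ is large, and [4] gives the result. We may thus assume that $s$ is large and that $C_0\ge20/\zeta$.

Condition on initial values for which Lemma 10 holds. The experiments remain independent. By [5],
$$\frac{\log d}m\le\frac K{\sqrt s},\qquad \frac sm\le\bar k\le K.\tag{9}$$
For $D\le5\sqrt s$, Lemma 10 therefore applies with $\tau_D\ge e^{-CK}$. Double counting gives the following consequence.

> $(*)$ Take any finite list of polynomials of degree at most two, each with at most $D$ terms and norm at least $\rho$. In all but at most $2\zeta m$ experiments, at least half of them have modulus at least $\rho\tau_D$ at $X_0^e$.

Let $\mathcal S_n$ be the family of sets of at most $s$ linear or quadratic monomials that together involve at most $n$ covariates. A set $E$ of experiments *separates $\mathcal S_n$ at level $\delta\le1$* if $\|g\|_E\ge\delta\|g\|$ on $\operatorname{span}(S)$ for all $S\in\mathcal S_n$.

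Call $g$ *$(n',\rho)$-spread* if, outside every set of at most $n'$ covariates, there is a covariate $a$ with $\|\partial_ag\|\ge\rho\|g\|$. If $E$ separates $\mathcal S_{n'}$ at level $\delta$, then for $g\neq0$ supported on a set in $\mathcal S_\infty$,
$$\|g\|_E\le\delta\|g\|/4\quad\Longrightarrow\quad g\text{ is }\big(n',\,\delta/(4B^2s)\big)\text{-spread}.\tag{10}$$
Indeed, a unit $g$ that is not spread lies within $\delta/(4B^2\sqrt s)$ of its truncation to $Y$ and some $n'$ covariates. Then [4] gives $\|g\|_E\ge3\delta/4-\delta/4$.

For a step of the induction from $n'$ to $n$, put
$$D=\min\{n+2,\lceil4s/n'\rceil\},\qquad h=\log(sd\,|\mathcal S_n|)\le C\min\{s\log d,\ n\log d+s\log s\}.$$
All steps below have $D\le5\sqrt s$. Call a covariate *frequent* in $S\in\mathcal S_n$ if it occurs in more than $D$ of its monomials. There are at most $n'/2$ frequent covariates.

The induction rests on two claims. In both, $E$ is a set of at least $4\zeta m$ experiments. For every $S\in\mathcal S_n$ we are given a subspace $V(S)\subseteq\operatorname{span}(S)$ of dimension at most $v$, where $1\le v\le s$, and these subspaces are independent of the experiments in $E$. Each claim holds for all $S$ simultaneously, except with probability $\alpha/(2s)$.

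**Claim 1.** *Let $k\ge1$ be an integer with $64k^2\le n'$ and $v\le\zeta km/10$. Every $(n',\rho)$-spread $g\in V(S)$ satisfies $\|g\|_E\ge\delta'\|g\|$, where*
$$\log\frac1{\delta'}=\Big(1+\frac{Cv}{km}\Big)\log\frac{Cs}{\rho\tau_D}+Ck\log(2k)+\frac{Ch}{km}.$$

**Claim 2.** *Let all nonzero elements of $V(S)$ be $(n',e^{-CK})$-spread, and let $\chi\ge1$ be an integer with $h\le C\chi mK$. Then $V(S)$ and the experiments in $E$ determine a subspace $V'(S)\subseteq V(S)$ such that*
$$\dim V'(S)\le64\Big\lceil\frac{20v}{\zeta m}\Big\rceil\chi D,\qquad \operatorname{dist}(g,V'(S))\le e^{CK}\|g\|_E\ \text{ for all }g\in V(S).$$

We first show that the claims imply the proposition. They will be applied fewer than $s$ times, so the total failure probability is at most $\alpha$.

**First stage: up to $s^{1-\eta}$ covariates.** Choose increasing integers from $\lfloor s^{1/4}\rfloor$ to $\lfloor s^{1-\eta}\rfloor$ that include $\lfloor\sqrt s\rfloor$ and have consecutive ratios at most $s^{\eta/4}$. At most $4/\eta$ steps are needed. Each step has $D\le5\sqrt s$ and $Dn\le5s^{1+\eta/4}$.

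Reserve one batch of experiments for the start and $\lceil2/\eta\rceil+1$ batches for each step. These are at most $13/\eta^2$ batches, so they can be chosen disjoint and of size at least $4\zeta m$.

A polynomial in $Y$ and at most $s^{1/4}$ covariates has at most $\sqrt s$ terms. By Lemma 10, the first batch separates these polynomials at level $e^{-CK}$.

Suppose that the union $E'$ of the batches used so far separates $\mathcal S_{n'}$ at level $\delta=e^{-CK}$. For $S\in\mathcal S_n$, consider the quadratic form $\sum_{e\in E'}\|\cdot\|_e^2$ on $\operatorname{span}(S)$. Let $V_0(S)$ be spanned by its eigenvectors with eigenvalue at most $\delta^2/16$. By [10], the nonzero elements of $V_0(S)$ are $(n',e^{-CK})$-spread. Moreover,
$$\operatorname{dist}(g,V_0(S))\le4\sqrt m\,\|g\|_{E'}/\delta\le e^{CK}\|g\|_{E'}\quad\text{on }\operatorname{span}(S).$$

Put $\chi=\min\{\bar k,\lceil n/\sqrt s+\log s\rceil\}$. Then $h\le C\chi mK$ by [5] and [9], and $\chi D\le6s^{1/2+\eta/4}$. Since $m\ge s^{1/2+\eta}$, Claim 2 replaces a dimension bound $v$ by $(m+v)s^{-\eta/2}$.

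Apply it $\lceil2/\eta\rceil$ times, each time with a new batch. This gives a chain $V_0(S)\supseteq V_1(S)\supseteq\cdots$ whose last member has dimension at most $1+2ms^{-\eta/2}\le\zeta m/10$.

Apply Claim 1 to the last member, with one more batch and $k=\min\{\bar k,\lfloor\sqrt{n'}/8\rfloor\}$. We have $n/\sqrt s\le s^{-3\eta/8}\sqrt{n'}$ and $n'\ge\lfloor s^{1/4}\rfloor$, so $\chi\le k$. Hence $\delta'\ge e^{-CK}$.

Let $E''$ contain all batches used up to now. A bound $\|g\|_{E''}\ge e^{-CK}\|g\|$ passes from each member of the chain to the preceding one, and from $V_0(S)$ to $\operatorname{span}(S)$, with a larger $C$. To see this, let $g'$ be the projection of $g$ onto the smaller space. By [4],
$$\|g\|\le\|g-g'\|+e^{CK}\big(\|g\|_{E''}+B^2\sqrt s\,\|g-g'\|\big),$$
and $\|g-g'\|\le e^{CK}\|g\|_{E''}$. This completes the step.

The number of steps is bounded. With $n_0=\lfloor s^{1-\eta}\rfloor$, the experiments therefore separate $\mathcal S_{n_0}$ at a level $e^{-K_0}$, where $K_0\le CK$.

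**Second stage: all covariates.** Put $n_i=4^in_0$ and $k_i=\min\{\bar k,\lfloor\sqrt{n_i}/8\rfloor\}$. Let $i_*\le\log s$ be the first index with $k_i=\bar k$. We step from $n_i$ to $n_{i+1}$ for $i<i_*$, and from $n_{i_*}$ to $\infty$. Write $D_i$ and $h_i$ for the corresponding values of $D$ and $h$.

In each step, use Claim 1 with all experiments, $V(S)=\operatorname{span}(S)$ and $k=k_i$. This is allowed because [5] gives $s\le\zeta k_0m/10$. Together with [10], it yields separation levels $e^{-K_i}$ with
$$K_{i+1}\le\Big(1+\frac{Cs}{k_im}\Big)\Big(K_i+C\log s+\frac{CD_i\log d}m\Big)+Ck_i\log(2k_i)+\frac{Ch_i}{k_im}.$$
The $k_i$ at least double until they reach $\bar k$. Hence $\sum_is/(k_im)\le C$, and the product of the prefactors is bounded. The additive terms sum to at most $CK$, for the following reasons.

- If $i_*>0$, then $K\ge\bar k\ge s^{1/4}$. So in all cases $(i_*+1)\log s\le CK$.
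- We have $\sum_iD_i\le\sqrt s$, so $\sum_iD_i\log d/m\le K$ by [9].
- We have $\sum_ik_i\log(2k_i)\le3\bar k\log(2\bar k)\le3K$.
- For $i<i_*$, $h_i/(k_im)\le Ck_i\log d/m+Cs\log s/(k_im)$. By [9] and $\bar k\le\sqrt s$, these terms sum to at most $CK$.
- For $i=i_*$, $h_i/(k_im)\le Cs\log d/(\bar km)\le CK$.

Thus $\mathcal S_\infty$ is separated at level $e^{-CK}$, which is the assertion. It remains to prove the claims.

**Proof of Claim 1.** Fix a spread $g\in V(S)$ of norm one. Choosing them one at a time, we find $32k^2\le n'/2$ covariates that are not frequent and satisfy $\|\partial_ag\|\ge\rho$. Each of these derivatives has at most $D$ terms.

By $(*)$, at least $\zeta m$ experiments in $E$ satisfy the hypothesis of Lemma 9(a) with $w=\rho\tau_D$. By independence,
$$\mathbb P(\|g\|_E\le w\xi^5)\le\xi^{\zeta km}.$$

Put $\Theta=6B^2\sqrt s/w$. The set of spread unit vectors in $V(S)$ contains a $w\xi^5/(2B^2\sqrt s)$-net with at most $(\Theta\xi^{-5})^v$ points. Since $5v\le\zeta km/2$, all net points for all $S$ satisfy $\|g\|_E>w\xi^5$, except with probability $e^h\Theta^v\xi^{\zeta km/2}$. This is at most $\alpha/(2s)$ for
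$$\log(1/\xi)=Ck\log(2k)+C(h+v\log\Theta)/(km).$$
By [4], every spread unit vector in $V(S)$ then satisfies $\|g\|_E\ge w\xi^5/2$. This proves Claim 1.

**Proof of Claim 2.** Put $J=\lceil20v/(\zeta m)\rceil\le\bar k$ and $r=64J\chi$. Let $\xi=e^{-C'K}$ with a sufficiently large constant $C'$. For $T\subseteq E$, let $Q_T$ be the form $\sum_{e\in T}\|\cdot\|_e^2$ on $V(S)$. Let $U_T$ be spanned by its eigenvectors with eigenvalue at most $\xi^{18}$.

Fix $S$ and a set $T$ with $|T|\le\zeta m$. Condition on the experiments in $T$, and suppose that $\dim U_T\ge rD$. We construct unit vectors $g_1,\dots,g_r\in U_T$ and covariates $a_1,\dots,a_r$ that are not frequent. Requiring $g_i$ not to involve $a_1,\dots,a_{i-1}$ imposes at most $(i-1)D$ linear conditions, so such a $g_i$ exists. Since $g_i$ is spread, we can choose $a_i$ with $\|\partial_{a_i}g_i\|\ge e^{-CK}$.

By $(*)$, in at least $\zeta m$ experiments of $E\setminus T$, half of these pairs satisfy the hypothesis of Lemma 9(b). So, except with probability $\xi^{\zeta\chi m}$, some $e\in E\setminus T$ satisfies $\|g\|_e\ge\xi^8\|g\|$ on a $J$-dimensional subspace of $U_T$. The union bound over $S$ and $T$ gives a failure probability of at most $e^h2^m\xi^{\zeta\chi m}\le\alpha/(2s)$.

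We finish with a determinant argument of the kind used for linear bandits (Abbasi-Yadkori et al., 2011). Start from $T=\emptyset$, and add such an experiment $e$ as long as $\dim U_T\ge rD$. On a subspace of dimension $J$, the form $\|\cdot\|_e^2$ is at least $\xi^{-1}$ times the form $\xi^{18}\mathrm{Id}+Q_T$. Each addition therefore multiplies $\det(\xi^{18}\mathrm{Id}+Q_T)$ by at least $\xi^{-J}$.

By [4], all eigenvalues of this form stay in $[\xi^{18},\xi^{-1}]$. Hence there are at most $19v/J<\zeta m$ additions, and the process ends with $\dim U_T<rD$. Take $V'(S)=U_T$. Then
$$\xi^9\operatorname{dist}(g,V'(S))\le Q_T(g)^{1/2}\le\sqrt m\,\|g\|_E .$$
This proves Claim 2 and the proposition. ∎

## C. Proofs of the upper bounds

### C.1 From measurements to trajectories

The following is a standard estimate for analytic continuation; see Demanet and Townsend (2019) for sharper versions.

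**Lemma 11.** *Let $f$ be a difference of two regular functions. Suppose that $|f(\ell/L)|\le\varepsilon\le1$ for $\ell=1,\dots,L$, where $L\ge\log(1/\varepsilon)$. Then $|f(t)|\le C\varepsilon^c$ for complex $|t|\le3/(4B)$.*

**Proof.** Put $\varrho=1/(20B)$ and $n=\lfloor\varrho\log(1/\varepsilon)\rfloor$. We may assume $n\ge1$. Choose $n$ equally spaced grid points in $(0,\varrho]$, with spacing at least $\varrho/(2n)$.

On $|t|\le\varrho$, Lagrange's formula bounds the interpolating polynomial by $(8e)^n\varepsilon$. Hermite's formula on the circle of radius $10\varrho$ bounds the interpolation error by $C(2/9)^n$. So $|f|\le C\varepsilon^c$ on this disc. The three-circles theorem extends the bound, with a smaller $c$. ∎

### C.2 Proof of Theorem 1

With probability at least $1-\alpha$, all averages lie within $\varepsilon_0$ of the true values. The true trajectories then show that $g^*$ is accepted, so $\hat S\subseteq\mathrm{PA}(g^*)$. This proves validity.

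Under the conditions of the theorem, $\varepsilon_0\le N^{-1/8}$. On the same event, let $g$ be accepted, with curves $\hat x$. In each experiment,
$$g(X)-g^*(X)=\big(g(X)-g(\hat x)\big)+\tfrac d{dt}(\hat x^1-Y).$$
Apply Lemma 11 to each $\hat x^a-X^a$ with $\varepsilon=2N^{-1/8}$. Cauchy's estimate and the bound on the coefficients of $g$ give
$$\max_e\|g-g^*\|_e\le CN^{-c_0}\tag{11}$$
for a constant $c_0>0$.

Now apply Proposition 5 with $s=2p$, $K=c_1\log N$ and $\bar k=\max\{1,\lfloor c_1\kappa/3\rfloor\}$. Choose $c_1\le1$ so small that the factor $e^{CK}$ from the proposition is at most $N^{c_0/2}$.

Use only the first $m_0=\lceil C_1\max\{\mu,p^{1/2+\eta}\}\rceil$ experiments. For large $C_1$, the condition on the number of experiments in [5] holds, and $s\log d/(\bar km_0)\le K/3$. Since $m_0\le Cp\log d$, the other two terms in [5] are each at most $K/3$ once $N$ exceeds a sufficiently large power of $p\log d$.

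The polynomial $g-g^*$ has at most $s$ terms. With probability at least $1-2\alpha$, [11] and the proposition give $\|g-g^*\|\le CN^{-c_0/2}\le N^{-c}$ for all accepted $g$. If the nonzero coefficients of $g^*$ exceed this bound, every accepted law contains every term of $g^*$. Hence $\hat S=\mathrm{PA}(g^*)$. ∎

### C.3 Proof of Theorem 4

Call a monomial *basic* if it is $Y$, or a linear or quadratic monomial in the covariates. Every term of a law is $\phi$ or $Y\phi$ for a basic $\phi$. Take $r\ge2$ distinct basic monomials $\phi_i$. Their exponent vectors $\beta_i$ in the covariates are distinct.

Form the $2r\times2r$ matrix whose columns contain the derivatives of orders $0,\dots,r-1$ of $\phi_i$ and of $Y\phi_i$, at time zero and in both experiments. Let $W$ be its determinant.

Fix the initial values and the inflows $b$. Differentiation along [1]–[2] is the operator $-\sum_a\lambda_aX^a\partial_a$ plus an operator that does not depend on $\lambda$. A derivative of order $l$ is therefore a polynomial of degree at most $l$ in $\lambda^e$. Its part of degree $l$ is $(-\lambda^e\cdot\beta_i)^l$ times the initial value of the monomial. So $W$ has degree at most $\Delta=r(r-1)$, and its part of that degree is
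$$\pm\,(y_1-y_2)^r\prod_{e=1,2}\Big[\prod_i\phi_i(X_0^e)\prod_{i<j}\lambda^e\cdot(\beta_i-\beta_j)\Big],$$
where $y_e$ is the initial value of $Y$ in experiment $e$. Thus $W\ne0$ almost surely. Taking all basic monomials proves uniqueness.

For the second statement, it suffices to consider $r\le2p$. With probability at least $1-\alpha/2$, all initial values and $|y_1-y_2|$ are at least $c/d$. The product of linear forms above has integer coefficients, so $W$ has a coefficient of degree $\Delta$ with modulus at least $(c/d)^{5r}$.

Fix all rates except the at most $4r$ that appear in the display. Repeated use of Markov's inequality for derivatives of polynomials gives $\sup|W|\ge(c/d)^{5r}(2\Delta^2)^{-\Delta}$ on the unit cube. By [6],
$$\mathbb P\big(|W|\le\tau\sup|W|\big)\le16rB^{4r}\tau^{1/\Delta}.$$
There are at most $(d+1)^{4p}$ choices of the monomials. With probability at least $1-\alpha$, all these determinants are therefore at least $d^{-Cp^3}$ in modulus.

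By Cauchy's estimate, the matrix entries are at most $r!B^{r+3}$. The smallest singular values are thus also at least $d^{-Cp^3}$. Hence $\max_e\|g-g^*\|_e\ge d^{-Cp^3}\|g-g^*\|$ for every law $g$, and [11] completes the proof. ∎

## D. Proofs of the lower bounds

The argument combines counting of supports, as in sparse regression (Aeron et al., 2010), with low-dimensional approximation of analytic curves, as in the study of sloppy models (Quinn et al., 2019). For [3] we also group the covariates by their decay rates.

### D.1 Proof of Theorem 2

Fix the covariate trajectories. Call a covariate $a$ *replaceable* if there is a vector $u$, indexed by the covariates and with at most $p$ nonzero entries, such that $u_a=1=\|u\|_\infty$ and
$$\Big|\sum_ju_jX_t^{j,e}\Big|\le\frac2N\qquad\text{for all $e$ and all }t\in[0,1].$$

In that case, compare the laws $X^a/(4p)$ and $(X^a-\sum_ju_jX^j)/(4p)$. The second does not involve $a$. Both give regular target trajectories, and these differ by at most $1/(4N)$. The two distributions of the data are thus within $0.1$ in total variation. By validity under the second law, the procedure reports $a$ with probability at most $\alpha+0.1\le0.2$ under the first.

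We show that if the asserted inequality fails for a small enough $c$, then for every realization more than three quarters of the covariates are replaceable. The success probability, averaged over $a$, is then at most $1/4+0.2<1/2$, which is a contradiction.

*Finding a replaceable covariate.* Let $A$ be a set of at least $\sqrt d/8\ge p$ covariates. Suppose that in each experiment there are $q\le C\log N$ functions, bounded by one, whose linear combinations approximate every $X^a$, $a\in A$, within $1/(pN)$, with coefficients bounded by $2B$. Each $a\in A$ is then represented by a vector in $[-2B,2B]^{mq}$.

If $mq<p$, any $p$ of these vectors are linearly dependent. Normalizing by the largest entry of a dependence shows that $A$ contains a replaceable covariate.

Alternatively, consider the sums of the vectors over subsets of $A$ of size $\lfloor p/2\rfloor$. There are at least $(\sqrt d/(4p))^{p/3}\ge d^{p/18}$ subsets, and the sums lie in at most $N^{Cmq}$ cubes of side $1/(qN)$. If $N^{Cmq}<d^{p/18}$, two sums share a cube. The difference of the two indicator vectors again gives a replaceable covariate.

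One of the two cases applies whenever
$$mq\le cp\,(1+\log d/\log N).\tag{12}$$

Now suppose that at least a quarter of the covariates, and hence at least $d/8$, are not replaceable. We will choose $A$ among them, so that [12] cannot hold.

*General covariates.* The Chebyshev coefficients of a regular function are bounded by $2B$ and decay geometrically, at a rate that depends only on $B$. We may therefore take $q\le C\log N$ for any $A$. This proves the first inequality.

*The network with $F=0$.* Here
$$X_t^a=X_0^a+(b_a-\lambda_aX_0^a)\,\varphi(\lambda_a,t),\qquad\varphi(\lambda,t)=\int_0^te^{-\lambda z}dz,$$
and these functions are regular. Split $[0,1]$ into $\lfloor d^{1/(2m)}\rfloor$ equal intervals. The vectors $(\lambda_a^1,\dots,\lambda_a^m)$ then fall into at most $\sqrt d$ cells. Some cell contains a set $A$ of at least $\sqrt d/8$ covariates that are not replaceable.

In each experiment, expand $\varphi$ in $\lambda$ around the center of the interval. The distance to the center is at most $d^{-1/(2m)}$, and all derivatives of $\varphi$ in $\lambda$ are bounded by one on $[0,1]^2$. After $k$ terms, the error is at most $d^{-k/(2m)}/k!$. Adding the constant function, we reach accuracy $1/(pN)$ with
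$$q=k+1\le C\min\Big\{\frac{\log N}{\log\log N},\ 1+\frac{m\log N}{\log d}\Big\}.$$
This proves [3]. ∎

The same proof with $q=1$ gives the bounds for static experiments quoted in the main text. Moreover, for a fixed design and $N\le d$, the obstruction does not come from the requirement of validity. The two subsets above then define laws with different parents and all nonzero coefficients equal to $1/(4p)$, which no procedure can reliably distinguish.

### D.2 Proof of Corollary 3

The upper bounds follow from Theorem 1 with uniformly distributed settings. Indeed, if $N$ exceeds a sufficiently large power of $p\log d$, then the range for $m$ is nonempty and $N^{-c}<1/(4p)$.

For the lower bounds, apply [3] with $m=m^*$ and put $y=m\log N/\log d$. The second entry of the minimum gives $y(1+y)\ge cp$, and hence
$$m^*\ge c\sqrt p\,\frac{\log d}{\log N}.$$
If $\kappa=\log N/\log\log N$, the first entry of the minimum gives $m^*\ge c\mu$. If $\kappa=\sqrt p$ and $\mu\ge p^{1/2+\eta}$, then $\log d/\log N\ge2^\eta-1$. In this case $\mu\le C\sqrt p\,\log d/\log N$, and again $m^*\ge c\mu$. ∎
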